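# Communication-Optimal Collaborative Best Arm Identification under Unknown Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $K$ agents must exchange to find the best of $n$ arms when their reward distributions differ by an unknown amount. Tight bounds were known for data promised to be IID, $\tilde\Theta(K)$, and for worst-case non-IID data, $\tilde\Theta(nK)$. We determine the cost as a function of the gaps, the heterogeneity and the time horizon, up to logarithmic factors in cost and time and a constant factor in heterogeneity. One algorithm attains it without knowing the gaps or the heterogeneity. In particular, achieving speedup $\beta$ while staying correct on non-IID data costs $\tilde\Theta(K+n\beta/K)$ bits *even when the data are exactly IID*. The results extend to top-$m$ arm identification up to an additive $\tilde O(mK)$.

## 1 Introduction

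Agents that learn together usually see similar environments, but can rarely be sure how similar. Karpov and Zhang [14] showed that similarity has a large effect on communication. With IID data, the top $m$ arms can be identified at almost full speedup with $\tilde\Theta(K+m)$ bits. With non-IID data, the worst-case cost is $\tilde\Theta(nK)$.

This leaves a user with a difficult choice. The IID algorithm has no guarantee once a single agent differs from the others. The non-IID algorithm pays $nK$ on every input, including IID ones. We ask:

> *What does collaboration cost between these two extremes, and can an algorithm profit from similar data without assuming that the data are similar?*

**The Collaborative Learning Model.** There are $K\ge2$ agents, each with a private link to a coordinator who cannot pull arms. In each round the coordinator sends messages to some agents, who pull arms adaptively and reply. At the end the coordinator gives an answer or abstains.

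The *time* is the sum, over rounds, of the largest number of pulls made by an agent. The *communication cost* is the total number of bits sent in both directions. Messages are self-delimiting, silence carries no information, and every agent is contacted at least once. Our lower bounds allow public coins and any number of rounds.

**Top-$m$ Arm Identification in MAB.** A pull of arm $i$ by agent $k$ returns an independent reward in $[0,1]$ with *local mean* $\mu_{i,k}$. The *global mean* is $\mu_i=\frac1K\sum_k\mu_{i,k}$, and $\mu_{[j]}$ denotes the $j$-th largest global mean. We assume $m\le n/2$ and $\Delta_{\min}=\mu_{[m]}-\mu_{[m+1]}>0$. The goal is to output the set $\mathtt{Top}$ of the $m$ arms with the largest global means. Let
$$\Delta_i=\max\{\mu_i-\mu_{[m+1]},\ \mu_{[m]}-\mu_i\},\qquad H=\sum_i\Delta_i^{-2},\qquad N(x)=|\{i:\Delta_i\le x\}|.$$
We call $N$ the *gap profile*. It satisfies $N(x)\le x^2H$. As in [14], finishing in time $T$ corresponds to a *speedup* of $\beta=H/T$.

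**Heterogeneity.** The *heterogeneity* of an instance is
$$\sigma=\max_i\Big(\frac1K\sum_k(\mu_{i,k}-\mu_i)^2\Big)^{1/2}.$$
IID data have $\sigma=0$. Let $f_\sigma(x)=\sigma^2/x^2$ if $x\le\sigma\sqrt K$, and $f_\sigma(x)=0$ otherwise. By Chebyshev's inequality, at most an $f_\sigma(x)$ fraction of the agents have $|\mu_{i,k}-\mu_i|\ge x$. Note that $f_\sigma(x/c)=f_{c\sigma}(x)$.

**Our Results.** For $0<\epsilon\le\eta\le1$, put $L=L(\epsilon,\eta)=\min\{K,\eta/\epsilon\}$. With suprema over these pairs and $\sup\emptyset=0$, define
$$
\begin{aligned}
\Gamma_1(\sigma)&=\sum_i\min\{K,f_\sigma(\Delta_i)\},\\
\Gamma_2(\sigma)&=\sup\ L\cdot\min\{N(\epsilon),\ f_\sigma(\eta)N(\eta)\},\\
\Gamma_3(T)&=\sup\ \{L\,N(\epsilon)\ :\ L\,N(\eta)/\eta^2>KT\}.
\end{aligned}
$$
Let $\Gamma(\sigma,T)$ be their sum.

The term $\Gamma_1$ is the cost of averaging over agents who disagree. The other two terms are the cost of *auditing*. An arm that seems to trail by $\epsilon$ may be a winner if a $1/L$ fraction of the agents see it higher by about $\eta$. So each of the $N(\epsilon)$ close arms must be checked by $L$ agents. The coordinator can name these arms to the auditors, which costs $LN(\epsilon)$. Alternatively, the auditors can test arms blindly and speak only when they see a high mean. This takes $LN(\eta)/\eta^2$ pulls and causes up to $Lf_\sigma(\eta)N(\eta)$ false alarms. We prove that no other strategy does substantially better.

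Below, $c$ is an absolute constant and tildes hide powers of $\log(nKT/\delta)$, where $\delta$ is the error probability.

1. **Upper bound (Theorem 2).** One algorithm, given neither $N$ nor $\sigma$, is correct on all instances and uses $\tilde O(mK+\Gamma(c\sigma,T/\mathrm{polylog}))$ bits. It works for all horizons down to $\tilde O(1+H/K)$.
2. **Lower bound (Theorem 9).** For every profile with gaps at most $1/8$, an algorithm that avoids wrong answers on non-IID data needs $\tilde\Omega(K+\Gamma(\sigma/c,cT))$ bits on some instance with profile at most $N$ and heterogeneity at most $\sigma$. This holds even if it is designed for this $N$ and $\sigma$.
3. **A speedup–communication tradeoff (Corollaries 3 and 14).** For $m=1$ and any $\beta$ between a constant and $K/\mathrm{polylog}$, the worst-case cost of such an algorithm on IID inputs is $\tilde\Theta(K+n\beta/K)$. At almost full speedup, not trusting the IID assumption raises the cost from $K$ to $K+n$.
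4. **Known heterogeneity (Theorems 15 and 16).** If a bound $\sigma$ is promised, auditing is unnecessary. The cost is then $\tilde\Theta(K+m+\Gamma_1)$ for every $m$, up to a constant factor in $\sigma$. The two bounds of [14] are its extreme cases.

For large $m$, results 1 and 2 differ by the additive term $mK$, and we do not close this gap.

### 1.1 Related Work

The closest work is [14], which gives the two extreme bounds. Most other work on collaborative arm identification counts rounds or samples, for homogeneous data [11, 16, 20] and for heterogeneous data [9, 15, 19]. To our knowledge, no earlier bound on bits for this problem depends on the amount of heterogeneity, and the tradeoff in result 3 is new.

We use several known ideas. The algorithm accepts and rejects arms as in [5], screens by a threshold as in top-$k$ aggregation [6, 10], and uses an estimator in the style of Catoni [7]. Testing at all scales is Levin's work-investment idea [17].

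The lower bound for $\Gamma_1$ is essentially the argument of Braverman et al. [4] for sparse mean estimation and gap majority (see also [21]). The bound for $\Gamma_2$ combines the direct sum of Braverman et al. [3] with Hellinger inequalities from [2, 12]. The bound for $\Gamma_3$ begins with a standard change of measure [1, 8, 13, 18]. It then uses a new argument that converts bits received into a limit on well-aimed pulls.

## 2 Learning with Unknown Heterogeneity

### 2.1 The Algorithm

The algorithm maintains bounds $\ell_i\le\mu_i\le u_i$ that are valid *whatever the heterogeneity is*. It answers only when these bounds separate $m$ arms from the rest. It can therefore guess its parameters, since a wrong guess only wastes resources.

Agents round each reward randomly to $\{0,1\}$, preserving its mean. We use the following global quantities.

- $\Lambda=\Theta(\log(nKT/\delta))$ is a power of two, with a sufficiently large implied constant.
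- $T_0=T/\Lambda^c$, for a sufficiently large absolute constant $c$.
- A *scale* is a power of two in $[2^{-10}/\sqrt{KT},\,1]$. There are at most $\Lambda$ scales.
- For scales $\epsilon\le\eta$, the sampling rate is $p_\eta=\min\{1,\Lambda^2\eta/(K\epsilon)\}$. Thus $p_\eta K\le\Lambda^2L(\epsilon,\eta)$.

**Algorithm 1: Collab-Top-$m$-Safe**

1. For $B=mK,2mK,4mK,\dots$ up to $8nK$, and for all pairs of scales $s,\epsilon_0$, run Trial$(B,s,\epsilon_0)$.
2. Abandon a trial before it would exceed $\Lambda^{c-3}T_0$ time or $\Lambda^{c-3}B$ bits.
3. Return the first answer found. If there is none, abstain.

**Algorithm 2: Trial$(B,s,\epsilon_0)$**

1. Set $A\gets[n]$, and $\ell_i\gets0$, $u_i\gets1$ for all $i$. If $B<n/2$, run Screen$(\epsilon_0)$.
2. Set $\theta\gets0$. For each scale $\epsilon=1,\frac12,\dots$, as long as $A\ne\emptyset$, run the following *phase*.
   - (a) Update $u_i$ for $i\in A$ by Upper$(A,\theta,\epsilon)$.
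   - (b) Let $S$ be the $m$ arms of $[n]$ with the largest $u_i$. Set $\theta\gets\min_{i\in S}u_i$.
   - (c) For $i\in S\cap A$, set $\ell_i\gets\text{FullPoll}(i,\epsilon)-\epsilon$.
   - (d) If $\min_{i\in S}\ell_i>\max_{i\notin S}u_i$, answer $S$.
   - (e) Remove from $A$ every arm with $u_i<\theta-16\epsilon$ or $\ell_i>\theta$.

FullPoll$(i,\epsilon)$ draws $\Lambda/\epsilon^2$ agents uniformly with replacement, has arm $i$ pulled once per draw, and returns the average reward. Each agent receives one count and returns one sum.

**Algorithm 3: Scan$(\theta,\epsilon,\eta)$**

1. Each agent $k$ puts each arm $i$ into a set $J_k$ independently with probability $p_\eta$. We call these pairs $(i,k)$ *sampled*.
2. Each agent $k$ loops over $x=1,\frac12,\dots,\eta/4$. If $|J_k|>\Lambda^3T_0x^2$, it leaves the loop. Otherwise it pulls each arm of $J_k$ exactly $\Lambda/x^2$ times, and deletes those whose average is below $\theta+\eta-x$.
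3. The agents send the sizes $|J_k|$. If these sum to more than $\Lambda^4B$, the scan *fails*. Otherwise the agents *report* the sets $J_k$.

**Algorithm 4: Screen$(\epsilon)$**

1. Say that $\theta$ *passes* if Scan$(\theta,\epsilon,\eta)$ succeeds for every scale $\eta\ge\epsilon$. By convention, $-\epsilon$ does not pass, and $1$ passes with nothing reported.
2. By binary search over the multiples of $\epsilon$ in $[-\epsilon,1]$, find $\theta$ that passed while $\theta-\epsilon$ did not.
3. Let $A$ be the arms reported for this $\theta$. Set $u_i\gets\theta+2\epsilon$ for all $i\notin A$.

**Algorithm 5: Upper$(A,\theta,\epsilon)$**

1. Let $q$ be the least power of two with $q\ge\max\{1,s^2/\epsilon^2,K/|A|\}$. If $q\ge K$, set $u_i\gets\text{FullPoll}(i,\epsilon)+\epsilon$ for $i\in A$ and return. Otherwise let $M=2^{12}q\epsilon$ and $t=\lceil1/(q\epsilon^2)\rceil$.
2. For each $i\in A$, draw $4\Lambda M/\epsilon$ agents uniformly with replacement. Each draw returns the average $\hat\mu$ of $t$ fresh pulls. Let $Y=\hat\mu-\theta$, and let $W$ be $Y$ clipped to $[-2M,2M]$. Let $G_i$ be the average of $W+W^2/(4M)$ over the draws.
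3. For each scale $\eta\ge M$, run Scan$(\theta,\epsilon,\eta)$.
   - If it succeeds, let $P$ be the reported pairs with $i\in A$. If it fails, the coordinator forms $P$ by sampling each pair of $A\times[K]$ with probability $p_\eta$.
   - For $(i,k)\in P$, agent $k$ pulls arm $i$ exactly $16\Lambda/\eta^2$ times. It raises an *alarm* if the average is at least $\theta+3\eta/4$. Let $a_{i,\eta}$ count the alarms for arm $i$.
4. Let $R_i=\sum_{\eta\ge M}2\eta a_{i,\eta}/(p_\eta K)$. Set $u_i$ to $\theta+G_i+R_i+3\epsilon$, rounded up to a multiple of $\epsilon/2$.

In words, Scan is the blind audit. Screen uses it to discard most arms without ever naming them. Upper estimates the bulk of an arm's local means from a few agents, and adds a certified bound $R_i$ on the upper tail that those agents may have missed.

**Remark 1.** In the IID algorithm of [14], an arm can be discarded by the one agent who owns it. Here an arm is discarded when random agents at *every* scale have nothing to report. The early exit in Scan is needed because all the heterogeneity may sit at a few agents, to whom many bad arms look good.

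### 2.2 The Analysis

**Theorem 2.** *Algorithm 1 runs in time $T$. On every instance, the following hold with probability at least $1-\delta$.*

- *(a) It outputs $\mathtt{Top}$ or abstains.*
- *(b) If $T_0\ge\max\{1,H/K\}$, it outputs $\mathtt{Top}$ using at most $\Lambda^c\big(mK+\Gamma(c\sigma,T_0)\big)$ bits.*

**Corollary 3.** *In case (b), with $\beta=H/T$, the communication cost is*
$$\tilde O\Big(mK+\min\{nK,\ \sigma^2H+\sigma\sqrt{nH}\}+n\beta/K\Big).$$

*Proof.* Each $\Gamma_j$ is at most $nK$, and $\Gamma_1(\sigma)\le\sigma^2H$. Bounding a minimum by a geometric mean gives $\Gamma_2(\sigma)\le\sup\frac\eta\epsilon\sqrt{\epsilon^2H\cdot n\sigma^2/\eta^2}=\sigma\sqrt{nH}$. A pair admitted in $\Gamma_3(T_0)$ satisfies $LN(\epsilon)\le LN(\epsilon)\cdot\frac{Ln}{\eta^2KT_0}\le\frac{nH}{KT_0}$. ∎

We now prove Theorem 2. The constants and powers of $\Lambda$ hidden below do not depend on $c$.

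**Correctness.** Expectations are conditioned on the history before the relevant samples are drawn. The next claim is proved in Appendix A.1.

**Claim 4.** *With probability at least $1-\delta$, the following hold throughout the execution.*

- *(E1) Every average of $\Lambda/x^2$ rewards in Scan, FullPoll or an alarm test is within $x$ of its expectation.*
- *(E2) Every count $X$ used below, of sampled pairs in a predetermined set or of draws of one agent, satisfies $(\mathbb EX-\Lambda)/2\le X\le2\mathbb EX+\Lambda$.*
- *(E3) In Upper, $\mathbb EW\le G_i+\epsilon$. If $\mathbb EY^2\le M\epsilon$, then also $G_i\le\mathbb EY+3\epsilon/2$.*

We assume these events from now on.

**Lemma 5.** *In every trial, $\ell_i\le\mu_i\le u_i$ at all times.*

*Proof.* Bounds from FullPoll are valid by (E1). By induction all earlier $u_i$ are nonnegative, so every threshold used satisfies $\theta\ge0$.

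Fix an arm $i$. Let $\phi_\eta$ be the fraction of agents with $\mu_{i,k}\ge\theta+\eta$, and let $b_\eta$ be the number of them that are sampled. If $p_\eta=1$, then $\phi_\eta=b_\eta/K$. Otherwise (E2) gives $\phi_\eta\le2b_\eta/(p_\eta K)+\epsilon/(\Lambda\eta)$.

For $y\le1$ and a power of two $M\ge\epsilon$, we have $(y-M)^+\le\sum_{\eta\ge M}\eta\,\mathbf 1[y\ge\eta]$, summing over scales. Hence
$$\frac1K\sum_k(\mu_{i,k}-\theta-M)^+\le\epsilon+\sum_{\eta\ge M}\frac{2\eta b_\eta}{p_\eta K}.\tag{1}$$
By (E1), a pair counted in $b_\eta$ is never deleted in Scan, and it raises an alarm when tested.

In Screen, an unreported arm therefore has all $b_\eta=0$. Taking $M=\epsilon$ in (1) gives $\mu_i\le\theta+2\epsilon$.

In Upper, $b_\eta\le a_{i,\eta}$, and
$$Y\le W+(\mu_{i,k}-\theta-M)^++(\hat\mu-\mu_{i,k}-M)^+.$$
By (E3) and (1), the first two terms have expectations at most $G_i+\epsilon$ and $R_i+\epsilon$. Since $(z-M)^+\le z^2/(4M)$, the third has expectation at most $1/(16tM)\le\epsilon$. As $\mathbb EY=\mu_i-\theta$, we get $\mu_i\le u_i$. ∎

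Lemma 5 and step 2(d) give part (a). For part (b) we need two more lemmas, proved in Appendices A.2 and A.3.

**Lemma 6.** *If $s\ge\sigma$, $i\in A$ and $|\mu_i-\theta|\le48\epsilon$, then Upper gives $u_i\le\mu_i+8\epsilon$.*

**Lemma 7.** *Consider a call Scan$(\theta,\epsilon,\eta)$ in which $\theta\ge\mu_{[m]}-4\epsilon$, $\eta^{-2}=O(T_0)$, and either $\eta\ge16\epsilon$ or $N(16\epsilon)\le B$. Let $\epsilon'\in[\epsilon,256\epsilon]$ be a scale, $\eta'=\max\{\eta,\epsilon'\}$ and $L'=L(\epsilon',\eta')$. The scan succeeds if, for all scales $y\ge\eta'$,*
$$m\le N(\epsilon'),\quad L'm\le B,\quad L'N(y)\le KT_0y^2,\quad L'N(y)\min\{1,f_{c\sigma}(y)\}\le B.\tag{2}$$
*Moreover, (2) holds whenever $L'N(\epsilon')>B\ge mK+\Gamma(c\sigma,T_0)$.*

Thus the blind audit works whenever naming the close arms would exceed the budget.

Assume $T_0\ge\max\{1,H/K\}$, so that $\Delta_{\min}\ge1/\sqrt{KT}$. Define the *good trial* by the following choices:

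- $B$ is the first budget with $B\ge mK+\Gamma(c\sigma,T_0)$.
- $s$ is the least scale with $s\ge\sigma$.
- If $B<n/2$, then $\epsilon_0$ is the power of two with $N(16\epsilon_0)\le B<N(32\epsilon_0)$. It is a scale, since $\Delta_{\min}\le32\epsilon_0\le1$.

We analyze this trial without its resource limits, and then show that it stays within them.

**Lemma 8.** *The good trial gives an answer. At the start of each phase, $\theta\ge\mu_{[m]}-4\epsilon$ and $|A|\le\min\{\Lambda^5B,\,N(256\epsilon)\}$.*

*Proof.* Suppose Screen is run. We have $\epsilon_0^{-2}\le2^{10}H/N(32\epsilon_0)\le2^{10}T_0$. By Lemma 7 with $\epsilon'=32\epsilon_0$, every tested threshold $\theta\ge\mu_{[m]}-4\epsilon_0$ passes.

Since $N(16\epsilon_0)<n-m$, some arm outside $\mathtt{Top}$ has gap above $16\epsilon_0$, so $\mu_{[m]}>16\epsilon_0$. The search therefore ends with $\theta<\mu_{[m]}-3\epsilon_0$. Each discarded arm has $u_i<\mu_{[m]}-\Delta_{\min}/32$. Whether or not Screen is run, $|A|\le\Lambda^5B$.

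We claim that at the start of phase $\epsilon$:

- (I1) $\mu_{[m]}-4\epsilon\le\theta\le\mu_{[m]}+16\epsilon$, and $|\mu_i-\theta|\le48\epsilon$ for all $i\in A$.
- (I2) Every $i\notin A$ has $\ell_i>\mu_{[m]}$ or $u_i<\mu_{[m]}-\min\{16\epsilon,\Delta_{\min}/32\}$.

Both hold for $\epsilon=1$. Suppose they hold for $\epsilon$. By Lemma 6 and (I2), after step 2(a) every arm with $\mu_i\le\mu_{[m]}$ has $u_i\le\mu_{[m]}+8\epsilon$. There are at least $n-m+1$ such arms, so the new $\theta$ lies in $[\mu_{[m]},\mu_{[m]}+8\epsilon]$.

It follows that removed arms satisfy (I2) for $\epsilon/2$. A remaining arm has $\mu_i\ge u_i-8\epsilon\ge\theta-24\epsilon$. It also has $\mu_i\le\ell_i+2\epsilon\le\theta+2\epsilon$ if $i\in S$, and $\mu_i\le u_i\le\theta$ otherwise. This proves (I1) for $\epsilon/2$.

In a phase with $\epsilon\le\Delta_{\min}/64$, all arms outside $\mathtt{Top}$ get $u_i<\mu_{[m]}-2\epsilon$. So $S=\mathtt{Top}$, each $i\in S$ has $\ell_i\ge\mu_{[m]}-2\epsilon$, and the trial answers. Hence every executed phase has $\Delta_{\min}<128\epsilon$. By (I1), each $i\in A$ then has $\Delta_i\le|\mu_i-\mu_{[m]}|+\Delta_{\min}\le256\epsilon$. ∎

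For a phase of the good trial, put $\epsilon'=\min\{1,256\epsilon\}$. Lemma 8 gives
$$|A|\le N(\epsilon'),\qquad \frac{|A|}{K\epsilon^2}=O(T_0),\qquad \frac1{\eta^2}\le\frac1{q\epsilon^2}=O(T_0)\ \text{ for }\eta\ge M.\tag{3}$$

**Communication Cost.** Every number sent has $O(\Lambda)$ bits. Each scan costs $\tilde O(B)$ by construction, and step 2(c) costs $\tilde O(mK)$. Steps 1 and 2 of Upper cost
$$\tilde O(|A|\min\{K,q\})=\tilde O\big(K+|A|+|A|\min\{K,s^2/\epsilon^2\}\big).$$
If $s\le\epsilon$, this is $\tilde O(B)$. Otherwise $\epsilon<s\le2\sigma$, and the last term is at most $N(\epsilon')\min\{K,f_{c\sigma}(\epsilon')\}\le\Gamma_1(c\sigma)\le B$.

In step 3 of Upper, a successful scan gives $|P|\le\Lambda^4B$. If the scan fails, Lemma 7 and (3) imply $L'N(\epsilon')\le B$. Then $|P|\le2p_\eta K|A|+\Lambda=\tilde O(B)$. So the good trial uses $\tilde O(B)$ bits.

**Time Complexity.** Each scan takes $\tilde O(T_0)$ time by construction. By (E2), the other steps of a phase require the following numbers of pulls from each agent:

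- Full polls take $\tilde O(1+|A|/(K\epsilon^2))$.
- Step 2 of Upper takes $\tilde O(qt|A|/K)=\tilde O(1+|A|/(K\epsilon^2))$, because $qt\le q+\epsilon^{-2}$ and $q\le2\max\{\epsilon^{-2},K/|A|\}$.
- Alarm tests take $\tilde O((1+p_\eta|A|)/\eta^2)=\tilde O(\eta^{-2}+|A|/(K\epsilon^2))$.

All are $\tilde O(T_0)$ by (3). For large $c$, the good trial is therefore not abandoned.

There are at most $\Lambda^3$ trials, so the total time is at most $T$. The budgets double, and each is used in at most $\Lambda^2$ trials. The trials up to the good one thus cost at most $4\Lambda^{c-1}(mK+\Gamma(c\sigma,T_0))$ bits. This proves Theorem 2. ∎

### 2.3 Communication Lower Bound

Let $\mathcal I(N,\sigma)$ be the set of Bernoulli instances with gap profile pointwise at most $N$ and heterogeneity at most $\sigma$. The class $\mathcal I(N,1)$ places no restriction on heterogeneity.

**Theorem 9.** *Let $N$ be a gap profile with $N(1/8)=n$, and let $\sigma\in[0,1]$. Suppose an algorithm uses at most $C$ bits and at most $T$ pulls per agent, and*

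- *(i) on each instance of $\mathcal I(N,\sigma)$, it outputs $\mathtt{Top}$ with probability at least $0.99$;*
- *(ii) on each instance of $\mathcal I(N,1)$, it outputs a wrong set with probability at most $0.01$.*

*Then, for an absolute constant $c$,*
$$C=\Omega\Big(K+\frac{\Gamma_1(\sigma/4)}{\log^2n}+\Gamma_2(\sigma/4)+\Gamma_3(cT)\Big).$$

Condition (ii) allows the algorithm to abstain whenever the heterogeneity exceeds $\sigma$. Since $H$ and $\Gamma$ are monotone in the profile, Algorithm 1 satisfies (i) and (ii) for the horizons in Theorem 2(b), when it is stopped at its stated cost.

**Hard Instances.** The bound $C\ge K$ is part of the model. For the other terms, fix $\epsilon\le\eta$ with $N(\epsilon)>0$. Then $N(\epsilon)\ge2$, because at least two arms have gap $\Delta_{\min}$. We may assume $\eta\le1/8$. Indeed, capping $\epsilon$ and $\eta$ at $1/8$ preserves $N(\epsilon)$ and $N(\eta)$, does not decrease $f_\sigma(\eta)$, and reduces $L$ by a factor of at most $8$.

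Use $m-1$ arms of mean $1$ and one *pivot* arm of mean $1/2$. Add $r=\lfloor N(\eta)/2\rfloor\ge N(\eta)/3$ *test arms*, and give all remaining arms mean $0$. Only test arms may vary across agents. The algorithm *accepts* if it outputs the mean-$1$ arms and the pivot.

Accepting is right if all test arms have global mean at most $1/2-\epsilon$. It is wrong if one of them is raised to at least $1/2+\epsilon$. In both cases the profile is at most $N$, provided that fewer than $N(\epsilon)$ test arms have mean above $1/2-\eta$. To see this, note that all gaps are at least $\epsilon$, at most $N(\epsilon)$ are below $\eta$, and at most $r+1\le N(\eta)$ are below $1/2$.

In Lemmas 10 and 11, each test arm is independently *near* with probability $\rho=N(\epsilon)/(200N(\eta))$, and *far* otherwise. Let $Z_i$ indicate that arm $i$ is near. A near arm has all local means equal to $1/2-\epsilon$. A far arm will have global mean at most $1/2-\eta$ and heterogeneity at most $\sigma$.

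Let $b=\lceil2K\epsilon/(\eta+\epsilon)\rceil$, so $b\le\min\{K,3K/L\}$. To *plant* a near arm at a set $D$ of $b$ agents, we change its local means on $D$ to $1/2+\eta$. Its global mean becomes at least $1/2+\epsilon$.

Given $Z_i=1$, Markov's inequality shows that with probability at least $0.99$, at most $N(\epsilon)-2$ other arms are near. Hence, for all $i$ and $D$,
$$\Pr[\text{accept}\mid Z_i=1]\ge0.98,\qquad\Pr[\text{accept}\mid Z_i=1,\ i\text{ planted at }D]\le0.02.\tag{4}$$

**Lemma 10.** *There is a constant $c_1$ such that $LN(\eta)/\eta^2\ge c_1KT$ implies $C=\Omega(LN(\epsilon))$.*

**Lemma 11.** *$C=\Omega(L\min\{N(\epsilon),f_{\sigma/4}(\eta)N(\eta)\})$. For $\eta=\epsilon$ this needs only (i).*

**Lemma 12.** *$C=\Omega(N(\epsilon)\min\{K,f_{\sigma/4}(\epsilon)\}/\log n)$. This needs only (i).*

The $j$-th largest summand of $\Gamma_1(\sigma/4)$ is at most $\frac1j\sup_\epsilon N(\epsilon)\min\{K,f_{\sigma/4}(\epsilon)\}$. So the three lemmas imply Theorem 9. We prove Lemma 10 here and the other two in Appendix B.

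*Proof of Lemma 10.* Give far arms the local mean $1/2-\eta$ at every agent, so that the instance is IID. Let $\tau=\lfloor1/(20\eta^2)\rfloor\ge1/(40\eta^2)$. Let $w_{i,k}\in[0,1]$ be the number of pulls of arm $i$ by agent $k$, capped at $\tau$ and divided by $\tau$. The *useful effort* of agent $k$ is $F_k=\sum_iZ_iw_{i,k}$.

*Step 1: much useful effort is needed.* Fix $i$ and $D$, and let $w=\mathbb E[\sum_{k\in D}w_{i,k}\mid Z_i=1]$. Run the agents of each round one after another. Stop the execution as soon as an agent of $D$ has pulled arm $i$ exactly $\tau$ times. Without planting, this happens with probability at most $w$.

Each pull of arm $i$ by an agent of $D$ contributes at most $(2\eta)^2/(\frac14-\eta^2)\le1/\tau$ to the KL divergence from the unplanted to the planted execution. Other pulls contribute nothing. The stopped executions thus have divergence at most $w$.

Apply Pinsker's inequality to the event of accepting without being stopped. By (4), $0.96-w\le\sqrt{w/2}$, so $w\ge1/4$. Averaging over $D$ and summing over $i$ gives
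$$\sum_k\mathbb EF_k\ge\rho r\cdot\frac K{4b}\ge\frac{\rho rL}{12}.\tag{5}$$

*Step 2: an agent cannot aim its pulls on its own.*

**Claim 13.** *An agent that runs alone and makes at most $T$ adaptive pulls has useful effort $F$ with $\mathbb E\,2^F\le e^{4\rho T/\tau}$.*

To prove the claim, let $\mathbb Q$ be the law under which all test arms are far. Let $\lambda_i$ be the likelihood ratio, near versus far, of the rewards seen on arm $i$, and let $w_i$ be the agent's capped, normalized number of pulls. Averaging over $Z$ gives
$$\mathbb E\,2^F=\mathbb E_{\mathbb Q}\prod_i(1-\rho+\rho\lambda_i2^{w_i})\le\mathbb E_{\mathbb Q}\prod_i\Phi_i,$$
where
$$\Phi_i=1-\rho+\rho\big[\lambda_i(1+w_i)+(1-w_i)(\lambda_i-1)^2\big].$$
Initially $\Phi_i=1$, and always $\Phi_i\ge1/2$.

Under $\mathbb Q$, a pull of arm $i$ multiplies $\lambda_i$ by a variable with mean $1$ and variance at most $\eta^2/(\frac14-\eta^2)\le1/(4\tau)$. If $w_i=1$, the expected change in $\Phi_i$ is zero. Otherwise it is at most
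$$\frac\rho\tau\Big(\lambda_i-(\lambda_i-1)^2+\frac{\lambda_i^2}4\Big)\le\frac{2\rho}\tau\le\frac{4\rho}\tau\,\Phi_i.$$
So each pull multiplies the expected product by at most $1+4\rho/\tau$. The claim follows.

*Step 3: each bit buys $O(1)$ useful effort.* Draw all coins and reward sequences in advance. For a nonempty bit string $\pi$, run agent $k$ alone with $\pi$ as its incoming messages, halting when it needs more input or has made $T$ pulls. Let $F_k^\pi$ be its useful effort.

In the real execution, $F_k=F_k^\pi$ for the string $\pi$ actually received. Let $C_k$ be the length of that string. Since $\sum_\pi4^{-|\pi|}=1$,
$$\mathbb E\,2^{F_k-2C_k}\le\sum_\pi4^{-|\pi|}\,\mathbb E\,2^{F_k^\pi}\le e^{4\rho T/\tau}.$$
By Jensen's inequality, $\mathbb EF_k\le2\mathbb EC_k+6\rho T/\tau$. Summing over $k$ and using (5),
$$\rho LN(\eta)/36\le2C+240\rho KT\eta^2.$$
For $c_1=72\cdot240$, this gives $C\ge\rho LN(\eta)/144=\Omega(LN(\epsilon))$. ∎

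**Corollary 14.** *Let $n$ and $\beta\le K$ exceed a sufficiently large constant. There is a horizon $T=\Theta(n)$ with the following property. Suppose a time-$T$ algorithm errs with probability at most $0.01$ on every instance with $H\le\beta T$. Suppose also that on the IID ones it outputs $\mathtt{Top}$ within $C$ bits with probability $0.99$. Then $C=\Omega(K+n\beta/K)$.*

*Proof.* Let $T=\lfloor n/c_1\rfloor$ and $v=\lfloor\beta T/(128K^2)\rfloor$. If $v<2$, then $n\beta/K=O(K)$ and we are done.

Otherwise take the profile with $v$ gaps equal to $\epsilon=1/(8K)$ and the rest equal to $\eta=1/8$. It has $H\le64K^2v+64n\le\beta T$. Make the algorithm abstain before it exceeds $C$ bits, so that (i) and (ii) hold with $\sigma=0$. Here $L=K$ and $LN(\eta)/\eta^2=64Kn\ge c_1KT$. Lemma 10 gives $C=\Omega(Kv)=\Omega(n\beta/K)$. ∎

## 3 Learning with Known Heterogeneity

### 3.1 Algorithm and Analysis

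Suppose now that the heterogeneity is promised to be at most a known $\sigma\le1$. We change Algorithm 1 in three ways.

1. The budgets start at $K+m$, we fix $s=\sigma$, and only scales $\epsilon_0\ge\sigma$ are tried.
2. Screen scans only at $\eta=\epsilon_0$.
3. Steps 2(a) and 2(c) of Trial are replaced by one estimate per active arm, computed at step 2(a). With $q$ and $t$ as in Upper, use FullPoll if $q\ge K$. Otherwise draw $\Lambda$ groups of $8q$ random agents, take $t$ pulls per draw, and use the median of the group averages. Set $\ell_i$ and $u_i$ to the estimate minus and plus $\epsilon$.

**Theorem 15.** *Under the promise, if $T_0\ge\max\{1,H/K\}$, then with probability at least $1-\delta$ this algorithm outputs $\mathtt{Top}$ in time $T$ using $\tilde O(K+m+\Gamma_1(c\sigma))$ bits.*

*Proof.* A group average has variance at most $(\sigma^2+\frac1{4t})/(8q)\le\epsilon^2/4$. So the median is within $\epsilon$ of $\mu_i$, except with probability $e^{-\Omega(\Lambda)}$.

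In Screen, suppose $\mu_i>\theta+2\epsilon_0$. Since $\sigma\le\epsilon_0$, Cantelli's inequality gives $\mu_{i,k}\ge\theta+\epsilon_0$ for at least half of the agents. One of them samples and reports arm $i$. Hence Lemma 5 still holds.

Take the first budget $B\ge K+m+\Gamma_1(c\sigma)$. If $B<n/2$, choose $\epsilon_0$ as before. Then $N(32\epsilon_0)>\Gamma_1(c\sigma)$ forces $f_{c\sigma}(32\epsilon_0)<1$, so $\epsilon_0\ge\sigma$ and this scale is tried.

In Lemma 7 we now have $L'=1$. Condition (2) follows from $m\le B<N(32\epsilon_0)$, from $N(y)\le y^2H$, and from $N(y)\min\{1,f_{c\sigma}(y)\}\le\Gamma_1(c\sigma)$. So the proof of Lemma 8 applies. The new estimates obey the time and communication bounds proved for steps 1 and 2 of Upper. ∎

### 3.2 Communication Lower Bound

**Theorem 16.** *In the setting of Theorem 9, condition (i) alone implies $C=\Omega(K+m+\Gamma_1(\sigma/4)/\log^2n)$.*

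*Proof.* The last term follows from Lemma 12. For the term $m$ we argue as in [14]. Give a uniformly random set of $m$ arms mean $1$ and the other arms mean $0$. By Fano's inequality, the transcript must carry $\Omega(\log\binom nm)=\Omega(m)$ bits. ∎

For $\sigma=0$ the bound is $K+m$. For constant $\sigma$ and all gaps $O(1/\sqrt K)$ it is $\tilde\Omega(nK)$. When all gaps are constant, Theorem 15 with $\sigma=1$ shows that $\tilde O(K+n)$ bits suffice for arbitrary non-IID data.

## References

1. J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT 2010.
2. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
3. M. Braverman, F. Ellen, R. Oshman, T. Pitassi, V. Vaikuntanathan. A tight bound for set disjointness in the message-passing model. FOCS 2013.
4. M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.
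5. S. Bubeck, T. Wang, N. Viswanathan. Multiple identifications in multi-armed bandits. ICML 2013.
6. P. Cao, Z. Wang. Efficient top-K query calculation in distributed networks. PODC 2004.
7. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
8. L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. AISTATS 2017.
9. Z. Chen, P. N. Karthik, V. Y. F. Tan, Y. M. Chee. Federated best arm identification with heterogeneous clients. arXiv:2210.07780.
10. R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. JCSS, 2003.
11. E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. NIPS 2013.
12. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM 2009.
13. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
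14. N. Karpov, Q. Zhang. Communication-efficient collaborative best arm identification. AAAI 2023. arXiv:2208.09029.
15. N. Karpov, Q. Zhang. Parallel best arm identification in heterogeneous environments. SPAA 2024.
16. N. Karpov, Q. Zhang, Y. Zhou. Collaborative top distribution identifications with limited interaction. FOCS 2020.
17. L. A. Levin. One-way functions and pseudorandom generators. STOC 1985.
18. S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR, 2004.
19. C. Réda, S. Vakili, E. Kaufmann. Near-optimal collaborative learning in bandits. NeurIPS 2022.
20. C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. FOCS 2019.
21. D. P. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012.

## A Missing Details in Section 2.2

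### A.1 Proof of Claim 4

There are $\mathrm{poly}(nK\Lambda)$ assertions, so it suffices that each fails with probability $e^{-\Omega(\Lambda)}$. For (E1) and (E2), this follows from the Hoeffding and Chernoff bounds.

For the first part of (E3), let $z=-W/(4M)\in[-\frac12,\frac12]$. Then $\mathbb Ee^{z-z^2}\le1+\mathbb Ez\le e^{\mathbb Ez}$. By Markov's inequality, the sum of $z-z^2-\mathbb Ez$ over the $4\Lambda M/\epsilon$ draws is at most $\Lambda$, except with probability $e^{-\Lambda}$. This rearranges to $\mathbb EW\le G_i+\epsilon$.

For the second part, note that $W\le Y+Y^2/(8M)$ and $W^2\le Y^2$. If $\mathbb EY^2\le M\epsilon$, then $W+W^2/(4M)$ has mean at most $\mathbb EY+3\epsilon/8$. It lies in $[-M,3M]$ and has second moment at most $9M\epsilon/4$. By Bernstein's inequality, $G_i$ exceeds its mean by $\epsilon$ with probability at most $e^{-\Lambda/2}$. ∎

### A.2 Proof of Lemma 6

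The case $q\ge K$ follows from (E1). Otherwise,
$$\mathbb EY^2\le\sigma^2+\frac1{4t}+(48\epsilon)^2\le2^{12}q\epsilon^2=M\epsilon.$$
So (E3) gives $\theta+G_i\le\mu_i+3\epsilon/2$.

An alarm at scale $\eta\ge M$ implies $\mu_{i,k}\ge\theta+\eta/2\ge\mu_i+\eta/4$. This holds for at most a $16\sigma^2/\eta^2$ fraction of the agents. Hence $a_{i,\eta}\le32p_\eta K\sigma^2/\eta^2+\Lambda\mathbf 1[p_\eta<1]$, and
$$R_i\le\sum_{\eta\ge M}\Big(\frac{64\sigma^2}\eta+\frac{2\epsilon}\Lambda\Big)\le\frac{128\sigma^2}M+2\epsilon\le3\epsilon.$$
Adding $3\epsilon$ and the rounding error $\epsilon/2$ gives the lemma. ∎

### A.3 Proof of Lemma 7

We start with the last sentence. If $L'N(\epsilon')>B\ge mK+\Gamma(c\sigma,T_0)$, the first two inequalities of (2) follow from $L'\le K$. For $y\ge\eta'$ we have $L(\epsilon',y)\ge L'$, so $L(\epsilon',y)N(\epsilon')$ exceeds both $\Gamma_3(T_0)$ and $\Gamma_2(c\sigma)$. The pair $(\epsilon',y)$ is therefore not admitted in $\Gamma_3(T_0)$, which gives the third inequality. Its minimum in $\Gamma_2(c\sigma)$ must be the second term, which gives the fourth.

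Now assume (2), and note that $p_\eta K=O(\Lambda^2L')$. Call a sampled pair $(i,k)$ with $i\notin\mathtt{Top}$ *deviant* if $\mu_{i,k}-\mu_i\ge\max\{\eta,\Delta_i\}/4$, and *ordinary* otherwise.

Group the arms by the least scale $y\ge\max\{\eta',\Delta_i\}$. This scale is $O(\max\{\eta,\Delta_i\})$. So the expected number of deviant pairs is at most
$$p_\eta K\sum_{y\ge\eta'}N(y)\min\{1,f_{c\sigma}(y)\}=O(\Lambda^3B).$$
By (E2), their actual number is also $O(\Lambda^3B)$. An ordinary pair satisfies
$$\mu_{i,k}<\theta+4\epsilon+\eta/4-3\Delta_i/4.\tag{6}$$

*Agents that finish the loop.* Their remaining pairs have $\mu_{i,k}\ge\theta+\eta/2$. By (6), an ordinary pair remains only if $\eta<16\epsilon$ and $\Delta_i<16\epsilon$. In that case $p_\eta K\le16\Lambda^2$ and $N(16\epsilon)\le B$, so there are $O(\Lambda^2B)$ such pairs. The sampled pairs with $i\in\mathtt{Top}$ number $O(\Lambda^2L'm)=O(\Lambda^2B)$.

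*Agents that leave at level $x$.* If $x<1$, their remaining pairs survived level $2x$, so $\mu_{i,k}\ge\theta+\eta-4x$. By (6) and $\epsilon\le\eta\le4x$, the ordinary ones have $\Delta_i\le32x$. This also holds trivially for $x=1$.

Let $y=\min\{1,\max\{32x,\eta'\}\}=O(x)$. The number of non-deviant pairs in $J_k$ is at most
$$2p_\eta(m+N(y))+\Lambda=O(\Lambda^2L'N(y)/K)+\Lambda=O(\Lambda^2T_0x^2),$$
where we used (2) and $\eta^{-2}=O(T_0)$. But $|J_k|>\Lambda^3T_0x^2$, so at least half of $J_k$ is deviant.

Altogether $\sum_k|J_k|=O(\Lambda^3B)\le\Lambda^4B$, and the scan succeeds. ∎

## B Missing Details in Section 2.3

Let $\xi$ denote the public coins together with the coordinator's coins. Let $\Pi_k$ be the transcript on link $k$, and let $\Pi=(\Pi_1,\dots,\Pi_K)$. The output is a function of $(\xi,\Pi)$. We measure information in nats. Comparing with the weights $4^{-|\pi|}$ shows that the entropies of the $\Pi_k$ sum to at most $2C$.

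Given $\xi$ and the instance, the probability of a transcript is a product. It has one factor for the coordinator, which does not depend on the instance. It has one factor for each agent $k$, which depends only on $\xi$, $\Pi_k$ and that agent's local means. This product form survives averaging over local means that are independent across agents.

### B.1 Proof of Lemma 11

We may assume $f=f_{\sigma/4}(\eta)>0$, so $f\ge1/K$. Let $d=\lfloor K\min\{\frac12,f\}\rfloor$, which is at least $1$ and at least $K\min\{1,f\}/4$. Define
$$\mathsf{lo}=\tfrac12-3\eta,\qquad\mathsf{mid}=\tfrac12-\epsilon,\qquad\mathsf{hi}=\tfrac12+\eta.$$
Write $X_{i,k}$ for the local means of the test arms.

For a far arm, choose a uniformly random set $U_i$ of $d$ agents. These independently get $\mathsf{mid}$ or $\mathsf{hi}$ with equal probability, and the other agents get $\mathsf{lo}$. The global mean is at most $1/2-\eta$, and the variance across agents is at most $(d/K)(4\eta)^2\le\sigma^2$. For a near arm, set $U_i=\emptyset$.

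Thus (4) holds. If $\eta=\epsilon$, then $b=K$ and the planted arm is homogeneous, so (i) suffices for (4).

*Single agents must affect the transcript.* Fix $i$, and let $V_i=(\xi,U_{<i},X_{>i,\cdot})$. Given $V_i$ and the local means of arm $i$, the agents' remaining local means are independent. So the density of $(V_i,\Pi)$ has the product form. The factor $g_k$ of agent $k$ depends only on $X_{i,k}$ and on
$$V_{i,k}=(\xi,U_{<i},X_{>i,k},\Pi_k).$$

Let $P_D$ be the law of $(V_i,\Pi)$ when arm $i$ is $\mathsf{hi}$ on $D$ and $\mathsf{mid}$ elsewhere. Put $h_{i,k}=h(P_\emptyset,P_{\{k\}})$. By (4) and Lemma 17(a) and (c), $\sum_{k\in D}h_{i,k}^2\ge1/4$ whenever $|D|=b$. Averaging over $D$ gives
$$\sum_kh_{i,k}^2\ge L/12.\tag{7}$$

*Affecting the transcript costs information.* For $x\in\{\mathsf{mid},\mathsf{hi}\}$, let $Q_{z,x}$ be the law of $V_{i,k}$ when agent $k$ has local mean $x$ on arm $i$. For $z=1$, the other agents have $\mathsf{mid}$. For $z=0$, they are drawn as for a far arm conditioned on $k\in U_i$.

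These laws have densities of the form $\alpha_z\cdot g_k(\cdot,x)$. Since $g_k$ depends on $(V_i,\Pi)$ only through $V_{i,k}$, we have $h_{i,k}=h(Q_{1,\mathsf{mid}},Q_{1,\mathsf{hi}})$. The product form also gives $h(Q_{0,\mathsf{mid}},Q_{1,\mathsf{hi}})=h(Q_{1,\mathsf{mid}},Q_{0,\mathsf{hi}})$. By the triangle inequality,
$$h_{i,k}\le2h(Q_{1,\mathsf{mid}},Q_{0,\mathsf{mid}})+h(Q_{0,\mathsf{mid}},Q_{0,\mathsf{hi}}).$$

The three laws on the right are conditional laws under the unplanted distribution. Each conditioning event has probability at least $\kappa=\min\{\rho,d/(4K)\}$. Also, given $k\in U_i$, the variable $X_{i,k}$ is independent of $U_i$. Applying Lemma 17(b) given $X_{i,k}=\mathsf{mid}$, and again given $k\in U_i$, we obtain
$$\kappa\,h_{i,k}^2=O\big(I(U_i;V_{i,k}\mid X_{i,k})+I(X_{i,k};V_{i,k}\mid U_i)\big).\tag{8}$$

*Summing over arms.* The arms are independent. Conditioning on a further variable that is conditionally independent of the first argument cannot decrease mutual information. Hence
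$$I(U_i;V_{i,k}\mid X_{i,k})\le I(U_i;\Pi_k\mid\xi,X_{\cdot,k},U_{<i}),$$
$$I(X_{i,k};V_{i,k}\mid U_i)\le I(X_{i,k};\Pi_k\mid\xi,U,X_{>i,k}).$$
By the chain rule, each right side sums over $i$ to at most the entropy of $\Pi_k$. With (7) and (8), this gives $C=\Omega(\kappa rL)=\Omega(L\min\{N(\epsilon),fN(\eta)\})$. ∎

### B.2 Proof of Lemma 12

Take $\eta=\epsilon$, $\nu=2\ln(200n)$ and $a=\min\{\sigma/4,\epsilon\sqrt{K/\nu}\}$. Then $\min\{K,f_{\sigma/4}(\epsilon)\}\le\nu a^2/\epsilon^2$. If $a<4\epsilon$, the claim follows from Lemma 11. So assume $\gamma=4\epsilon/a\le1$.

Give the test arms local means $\frac12-2\epsilon+aX_{i,k}$, where the $X_{i,k}$ are independent uniform signs. To plant arm $i$, give all its signs mean $\gamma$. In both cases the heterogeneity is at most $\sigma$. By Hoeffding's inequality, all global means are within $\epsilon$ of their expectations with probability at least $0.99$. So by (i), the algorithm accepts with probability at least $0.98$ before planting and at most $0.02$ after.

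Let $P$ be the unplanted law of $(\xi,\Pi)$. Let $P_{i,k}$ be its law when only $X_{i,k}$ is biased. The density of $P_{i,k}$ with respect to $P$ is $1+\gamma\,\mathbb E[X_{i,k}\mid\xi,\Pi]$. By $(\sqrt{1+z}-1)^2\le z^2$ and Pinsker's inequality,
$$h^2(P,P_{i,k})\le2\gamma^2I(X_{i,k};\Pi\mid\xi).$$
Lemma 17(a) and (c) give $\sum_kh^2(P,P_{i,k})\ge1/4$ for every $i$. The signs are independent, so these informations sum to at most $2C$. Thus $C\ge r/(16\gamma^2)=\Omega(N(\epsilon)a^2/\epsilon^2)$. ∎

## C Tools

We write $h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. This is at most the KL divergence.

**Lemma 17.**

- *(a) If an event has probability at least $0.98$ under $P$ and at most $0.02$ under $Q$, then $h^2(P,Q)\ge1$.*
- *(b) If a bit $Z$ has probabilities $p_0,p_1$, and $V$ has conditional laws $Q_0,Q_1$, then $I(Z;V)\ge\frac12\min\{p_0,p_1\}\,h^2(Q_0,Q_1)$.*
- *(c) (Jayram [12].) If the laws $P_D$, for $D\subseteq[K]$, have densities $\alpha\prod_{k\in D}g_k'\prod_{k\notin D}g_k$, then $h^2(P_\emptyset,P_D)\le4\sum_{k\in D}h^2(P_\emptyset,P_{\{k\}})$.*

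*Proof.* Part (a) follows from data processing. For (b), let $Q$ be the law of $V$. Then $I(Z;V)\ge\sum_zp_zh^2(Q_z,Q)$, and the triangle inequality finishes the proof.

For (c), let $D_1,\dots,D_t$ be disjoint, with $t$ even. The product form gives $h(P_{D_i},P_{D_j})=h(P_\emptyset,P_{D_i\cup D_j})$. The mean of $t$ vectors minimizes the sum of squared distances to them, so
$$\sum_jh^2(P_\emptyset,P_{D_j})\ge\frac1t\sum_{i<j}h^2(P_\emptyset,P_{D_i\cup D_j}).$$
Some perfect matching carries at most a $1/(t-1)$ fraction of the last sum. Merging its pairs therefore multiplies the left side by at most $t/(t-1)$.

Start from the singletons of $D$, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎
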